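# Approximate Policy Iteration with Polylogarithmic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times an actor must consult its critic to solve a discounted Markov decision process. Policy iteration contracts at rate $\gamma$, and so does natural policy gradient when analyzed as its approximation. Their iteration bounds are therefore proportional to the effective horizon $H=1/(1-\gamma)$. We reduce this dependence exponentially. When the $Q$-function of every policy is linear in $d$ features, we give an actor that finds an $\epsilon$-optimal policy in $\tilde{\mathcal O}(d^3)$ iterations. The bound is polylogarithmic in $H$ and $1/\epsilon$, and does not involve the numbers of states and actions. The actor sees only the weight vectors returned by the critic, uses no regularized or auxiliary rewards, and tolerates critic errors. For arbitrary tabular problems we give a closed-form variant in which all states update simultaneously and every iteration improves the policy. It needs $\mathcal O(|\mathcal S|^3|\mathcal A|\log^4(H/\epsilon))$ iterations, so it is polynomial on every instance, whereas Howard's policy iteration can be exponential.

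## 1 Introduction

A policy-based algorithm for reinforcement learning alternates between a critic, which estimates the $Q$-function of the current policy, and an actor, which turns the estimate into a new policy. The prototype is policy iteration (PI) for Markov decision processes (MDPs). Chen and Maguluri (2022) placed natural policy gradient, Boltzmann softmax and $\epsilon$-greedy updates in one such template. They showed that with increasing stepsizes each rule tracks PI closely enough to inherit its rate $\gamma^T$. This gives about $H\log(H/\epsilon)$ iterations, where $H=1/(1-\gamma)$.

That viewpoint makes PI the benchmark, and raises the question of whether an actor with the same information can do much better. Each critic call already accounts for the whole horizon, so it is not clear why the actor should pay for the horizon again. On the other hand, PI itself can take exponentially many iterations when $\gamma$ is close to one. The methods known to be polynomial in $\log H$ come from linear programming. They need the transition matrix, and their cost grows with the number of states.

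We show that an actor needs neither the model nor a small state space to achieve polylogarithmic dependence on $H$. Our contributions are as follows.

*Dimension Replaces the Horizon.* Suppose that all $Q$-functions are linear in $d$ features. We give an actor that needs $\tilde{\mathcal O}(d^3)$ critic calls, with a last-iterate guarantee in the $\ell_\infty$-norm. It accumulates the critic's weight vectors as natural policy gradient does. In place of the softmax, it uses a Gaussian perturbation whose covariance is the Gram matrix of its own past steps.

*A Polynomial Policy Iteration.* For every tabular MDP, we give a closed-form rule that needs $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log(H/\epsilon))$ iterations. Each state uses only its own $Q$-values and one shared scalar stepsize. With an exact critic, each iteration is a policy improvement step.

*Horizon-Free Convergence inside a Trust Region.* Both results rest on a structural theorem. If the $Q$-functions span a space of dimension $d$, then PI restricted to policies within a factor $1\pm\tilde\Theta(1/d)$ of any base policy converges at rate $1/2$.

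### 1.1 Related Literature

**Policy Iteration.** PI (Howard, 1960) terminates within $\mathcal O(|\mathcal S||\mathcal A|H\log H)$ iterations (Scherrer, 2016, improving on Ye, 2011). When $H$ is unrestricted, it can need exponentially many (Fearnley, 2010; Hollanders et al., 2012). This was recently shown even for deterministic MDPs (Zhong and Ye, 2026), on which the simplex method with Dantzig's rule is polynomial (Post and Ye, 2015). Our tabular rule keeps the simultaneous improving updates of PI. It uses stochastic policies and a small memory, so it is not a pivot rule.

**(Natural) Policy Gradient.** Sublinear rates were proved by Agarwal et al. (2021). Geometric rates without regularization appear in Chen and Maguluri (2022), Xiao (2022), Ju and Lan (2024) and Nanda and Chen (2026), and with log-linear policies in Yuan et al. (2023). All of these iteration bounds are at least linear in $H$. Johnson et al. (2023) show that policy mirror descent cannot beat $\gamma^T$ when the number of states exceeds the number of iterations. Our results concern the complementary regime, in which the horizon is large compared with the dimension.

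**Linear Programming.** Given the model, interior point methods solve MDPs in time polynomial in $|\mathcal S|$, $|\mathcal A|$ and $\log H$ (Ye, 2005; Lee and Sidford, 2014; Graur et al., 2026). They remain faster than our tabular rule when the model is available. Our concern is what a simple model-free policy update can achieve.

**Techniques.** Bounding suboptimality by a regret at each state is due to Even-Dar et al. (2009). Perturbed leaders and Gaussian smoothing come from Kalai and Vempala (2005) and Abernethy et al. (2014), and randomly perturbed greedy policies from Osband et al. (2016). Piliouras et al. (2022) compute an implicit update by an inner loop to obtain small regret. Our two potentials are in the spirit of Karmarkar (1984) and Chubanov (2015), and of the elliptical potential of Dani et al. (2008). The trust region is the clipping region of Schulman et al. (2017). For tabular chains, stability under entrywise relative perturbations is classical (O'Cinneide, 1993). To replace $|\mathcal S|$ by $d$, we use the idea of Weisz et al. (2023) of skipping states where the action does not matter, and barycentric spanners (Awerbuch and Kleinberg, 2008).

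### 1.2 Background on Markov Decision Processes

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition matrices $\{P_a\}$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Policies are stationary and may be stochastic. For $v\in\mathbb R^{\mathcal S}$ and $q\in\mathbb R^{\mathcal S\times\mathcal A}$, write
$$(Pv)(s,a)=\sum_{s'}P_a(s,s')v(s'),\qquad (\pi q)(s)=\sum_a\pi(a|s)q(s,a).$$
Then $Q^\pi=\mathcal R+\gamma PV^\pi$ and $V^\pi=\pi Q^\pi$. The optimal value functions are $Q^*$ and $V^*$. Inequalities between vectors are entrywise.

Let $G_\mu=(I-\gamma\mu P)^{-1}$ and $\mathcal G_\mu=\gamma PG_\mu$. Both are nonnegative matrices with row sums at most $H$. Subtracting the Bellman equations of two policies gives
$$Q^\pi-Q^\mu=\mathcal G_\mu[(\pi-\mu)Q^\pi]=\mathcal G_\pi[(\pi-\mu)Q^\mu].\tag{1}$$

The actor accesses the MDP only through a critic. Given $\pi_t$, the critic returns $Q_t$ with $\|Q_t-Q^{\pi_t}\|_\infty\le\delta\le1$. Thus $\|Q_t\|_\infty\le2H$, and any two entries of $Q_t$ differ by at most $3H$. The actor does not need to know $\delta$.

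## 2 The Actor

### 2.1 Policy Update Rules

**Definition 1.** A *trust region* with center $\mu$ and radius $\alpha$ is a compact set $\Pi\ni\mu$ of policies that is a product over states and satisfies $|\pi(a|s)-\mu(a|s)|\le\alpha\mu(a|s)$ for all $\pi\in\Pi$ and all $(s,a)$. A policy is *greedy in $\Pi$ for $q$* if it maximizes $(\pi q)(s)$ over $\Pi$ at every $s$.

> **Algorithm 1: Policy Iteration in a Moving Trust Region**
> 1. **Input:** integers $J,K$, and a trust region $\Pi_1$ with center $\mu_1$. Set $T=JK$, $k=1$, $\pi_1=\mu_1$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp;Obtain an estimate $Q_t$ of $Q^{\pi_t}$ from the critic.
> 4. &emsp;If $t=kJ$, set $\hat Q_k=Q_t$, compute $\Pi_{k+1}$ from $\Pi_k$ and $\hat Q_k$, and increase $k$ by one.
> 5. &emsp;Let $\pi_{t+1}$ be greedy in $\Pi_k$ for $Q_t$.
> 6. **Output:** $\pi_T$.

We call the iterations $(k-1)J+1,\dots,kJ$ epoch $k$, and define
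$$U_k(s)=\max_{\pi\in\Pi_k}(\pi\hat Q_k)(s).$$
We give two ways of moving the region. Both use a step length $\beta$ and a stepsize cap $\Lambda$, with the convention $\beta/0=\infty$.

**Harmonic Update (Tabular).** The actor stores a positive array $z_k\in\mathbb R^{\mathcal S\times\mathcal A}$, with $z_1=\mathbf 1$. The region $\Pi_k$ consists of the policies
$$\pi(a|s)\propto\frac{\omega(s,a)}{z_k(s,a)},\qquad \omega(s,a)\in[1,1+\alpha].$$
It has center $\mu_k\propto1/z_k$ and radius $\alpha$. A greedy policy puts $\omega=1+\alpha$ on the actions whose values exceed a threshold and $\omega=1$ on the others, so it is found by sorting. The update is
$$f_k(s,a)=\frac{\hat Q_k(s,a)-U_k(s)}{z_k(s,a)},\qquad \eta_k=\min\Big(\Lambda,\frac{\beta}{\|f_k\|_\infty}\Big),\qquad z_{k+1}=z_k\,(1-\eta_kf_k).\tag{2}$$

**Gaussian Update (Linear Function Approximation).** Let $\Phi$ be a feature matrix with rows $\phi(s,a)\in\mathbb R^d$ and linearly independent columns, normalized so that $\|\phi(s,a)\|_2\le1$. Let $\kappa\ge1$ satisfy $\|w\|_2\le\kappa\|\Phi w\|_\infty$ for all $w$. It will appear only inside logarithms.

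**Assumption 1.** For every policy $\pi$, the function $Q^\pi$ lies in the column space of $\Phi$. So do the outputs of the critic.

The actor stores $\theta_k\in\mathbb R^d$ and $\Sigma_k\in\mathbb R^{d\times d}$, with $\theta_1=0$ and $\Sigma_1=I$. The center $\mu_k(\cdot|s)$ is the law of
$$\arg\max_a\phi(s,a)^\top X_k,\qquad X_k\sim\mathcal N(\theta_k,\Sigma_k),$$
with ties broken in a fixed order. For $q\in\mathbb R^{\mathcal S\times\mathcal A}$, the *best-of-two* policy $\pi_q$ draws $a,a'$ independently from $\mu_k(\cdot|s)$. If $q(s,a')>q(s,a)$, it plays $a'$ with probability $\alpha$. In all other cases it plays $a$.

The set $\Pi_k=\{\pi_q\}$ is a trust region of radius $\alpha$, in which $\pi_q$ is greedy for $q$. Hence
$$U_k(s)=\mathbb E[\hat Q_k(s,a)]+\frac\alpha2\,\mathbb E|\hat Q_k(s,a)-\hat Q_k(s,a')|.\tag{3}$$
Writing $\hat Q_k=\Phi w_k$, the update is
$$\eta_k=\min\Big(\Lambda,\frac{\beta}{\|w_k\|_{\Sigma_k^{-1}}}\Big),\qquad\theta_{k+1}=\theta_k+\eta_kw_k,\qquad\Sigma_{k+1}=\Sigma_k+\eta_k^2w_kw_k^\top.\tag{4}$$
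The recursion for $\theta_k$ is that of natural policy gradient. The update costs $\mathcal O(d^2)$ operations and does not refer to any state.

### 2.2 Finite-Time Analysis

**Condition 1 (Parameters).** Given $\epsilon\in(0,1]$, let $\alpha=1/(5120\,d\ln(2H))$ and $J=\lceil\log_2(4H^3/\epsilon)\rceil$. The remaining parameters are as follows.

1. *Harmonic update:* $d=|\mathcal S|+1$, $\;L=\ln(12H^2/\epsilon)$, $\;\beta=\alpha/6$, $\;\Lambda=2H/\epsilon$, $\;K=\lceil|\mathcal S||\mathcal A|L/\beta^2\rceil$.
2. *Gaussian update:* $d$ is the number of features, $\;L=\ln(12d\kappa H^2/\epsilon)$, $\;\beta=\alpha/(36\sqrt L)$, $\;\Lambda=4H\sqrt d/\epsilon$, $\;K=\lceil4dL/\beta^2\rceil$.

**Theorem 1.** *Run Algorithm 1 under Condition 1, either with the harmonic update on an arbitrary MDP, or with the Gaussian update under Assumption 1. Then*
$$\|Q^*-Q^{\pi_T}\|_\infty\le\epsilon+\underbrace{\frac{\delta}{(1-\gamma)^2}+\frac{2T\delta}{1-\gamma}}_{\text{critic error}}.\tag{5}$$
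*The number of iterations is*

1. *$T=\mathcal O(|\mathcal S|^3|\mathcal A|L^4)$ for the harmonic update;*
2. *$T=\mathcal O(d^3L^5)$ for the Gaussian update.*

*The hidden constants are absolute.*

For comparison, the actor bound of Chen and Maguluri (2022) requires $T$ of order $H\log(H/\epsilon)$ and has a critic error of order $\delta/(1-\gamma)^2$. Whenever our $T$ is at most $H$, the critic error in Eq. (5) is at most $3\delta/(1-\gamma)^2$. The faster actor therefore needs no more accuracy from the critic. No mixing time, action gap or distribution mismatch coefficient appears.

Theorem 1 counts critic calls, and the cost of one call may still depend on $H$. We have not optimized the constants.

Assumption 1 can be relaxed. Suppose that some MDP on the same spaces satisfies it, and that for every $\pi$ its $Q^\pi$ is within $\xi$ of ours, with $\delta+\xi\le1$. Applying Theorem 1 to that MDP gives Eq. (5) with $\delta+\xi$ in place of $\delta$ and an additional term $2\xi$.

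### 2.3 A Polynomial Policy Iteration

**Corollary 1.** *With the harmonic update and an exact critic, $Q^{\pi_{t+1}}\ge Q^{\pi_t}$ for every $t$. Suppose that the MDP, including $\gamma$, is rational with encoding length $\ell$. Then $\epsilon$ can be chosen so that $T=\mathrm{poly}(\ell)$ and the deterministic policy $s\mapsto\arg\max_aQ^{\pi_T}(s,a)$ is exactly optimal.*

Monotonicity is shown in Step Three of Section 4.3. For the second claim, Cramer's rule shows that every nonzero value of $V^*(s)-Q^*(s,a)$ is at least $2^{-\mathrm{poly}(\ell)}$. It suffices to take $\epsilon$ below this number.

Some dependence on the dimension is unavoidable. The next statement is proved in Appendix B by a chain construction, in the spirit of Johnson et al. (2023).

**Proposition 1.** *Consider any deterministic actor that makes $T$ calls to an exact critic and outputs a policy $\pi$. There is an MDP with $2T+4$ states and $2T+2$ actions on which $\|V^*-V^\pi\|_\infty\ge\gamma^{T+1}/(2(1-\gamma))$.*

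Thus the rate $\gamma^T$ is the best possible for about $|\mathcal S|/2$ iterations. Theorem 1 shows that it stops being a barrier after polynomially many.

### 2.4 Proof Sketch of Theorem 1

Suppose that at every state and for every action, the regret $\sum_k\eta_k(\hat Q_k(s,a)-U_k(s))$ stays bounded. Then the weighted average of the $Q$-functions is within $\mathcal O(H/\sum_k\eta_k)$ of $Q^*$. The task is to make $\sum_k\eta_k$ large while moving the policy slowly.

At the end of an epoch, the policy is greedy in the trust region for *its own* $Q$-function. At every state it therefore beats the center by about $\alpha$ times the spread of the action values. A step of length $\beta$ costs only about $\beta$ times that spread. The surplus pays for enlarging $\prod z_k(s,a)$ or $\det\Sigma_k$ by a factor of about $1+\beta^2$. These quantities are bounded by a polynomial in $\sum_k\eta_k$, so the stepsizes must grow geometrically, at a rate governed by $\beta$ and the dimension.

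It remains to show that the epochs can be short without taking $\alpha$ as small as $1/H$. This is the subject of the next section.

## 3 Policy Iteration inside a Trust Region

Let $\mathcal Q$ be the linear span of $\{Q^\pi\}$ over all policies, and let $d\ge\max(1,\dim\mathcal Q)$. Both choices of $d$ in Condition 1 qualify, the first because $Q^\pi=\mathcal R+\gamma PV^\pi$.

**Theorem 2.** *Let $\Pi$ be a trust region of radius $\alpha\le1/(5120\,d\ln(2H))$. Let $\pi_1\in\Pi$, and let $\pi_{j+1}$ be greedy in $\Pi$ for $Q_j$, where $\|Q_j-Q^{\pi_j}\|_\infty\le\delta$. Then for all $J\ge1$ and all $s$,*
$$\max_{\pi\in\Pi}(\pi Q^{\pi_J})(s)-V^{\pi_J}(s)\le H^22^{-J}+6\alpha H\delta.$$

Fix the center $\mu$, and write $G=G_\mu$ and $\mathcal G=\mathcal G_\mu$. Define the spread of $q$ over actions by
$$D(q)(s)=\sum_a\mu(a|s)\,|q(s,a)-(\mu q)(s)|.$$
The map $D$ is subadditive, $D(q)\le\|q\|_\infty$, and $|(\pi-\mu)q|\le\alpha D(q)$ for $\pi\in\Pi$.

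Call a state $s$ *sensitive* if $Q^\pi(s,\cdot)$ is nonconstant for some $\pi$. Let $\mathcal C\subseteq\mathbb R^{\mathcal S}$ be the space of functions that vanish at all other states. For $q\in\mathcal Q$, both $D(q)$ and $(\pi-\mu)q$ belong to $\mathcal C$. We measure functions of the state in the norm
$$\|c\|_G=\big\|\,G|c|\,\big\|_\infty\le H\|c\|_\infty.$$

**Lemma 1.** *Let $M=1024\,d\ln(2H)$. For every $c\in\mathcal C$, we have $\|D(\mathcal Gc)\|_G\le M\|c\|_G$.*

The lemma bounds the total fluctuation of a value function along a trajectory. The obvious bound has $H$ in place of $M$. The improvement comes from two facts. A bounded supermartingale can make only a bounded total overshoot across any fixed level. In dimension $d$, there are $\mathcal O(d\log H)$ levels that detect all of its fluctuations.

## 4 Proof of the Main Results

### 4.1 Proof of Lemma 1

**Step One: $\mathcal G\mathcal C\subseteq\mathcal Q$.** Let $s$ be sensitive, with indicator $\mathbf 1_s$. First suppose that $Q^\mu(s,\cdot)$ is nonconstant. Choose $\pi$ equal to $\mu$ outside $s$ and such that $((\pi-\mu)Q^\mu)(s)\ne0$. By Eq. (1),
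$$Q^\pi-Q^\mu=y\,\mathcal G\mathbf 1_s,\qquad y=((\pi-\mu)Q^\pi)(s).$$
If $y=0$, then $Q^\pi=Q^\mu$, which contradicts the choice of $\pi$. Hence $\mathcal G\mathbf 1_s\in\mathcal Q$.

In general, take $\pi$, $a$ and $a'$ with $Q^\pi(s,a)\ne Q^\pi(s,a')$, and let $\mu_\lambda=(1-\lambda)\mu+\lambda\pi$. The difference $Q^{\mu_\lambda}(s,a)-Q^{\mu_\lambda}(s,a')$ is a rational function of $\lambda$ that is nonzero at $\lambda=1$. It is therefore nonzero for all small $\lambda>0$. The first case gives $\mathcal G_{\mu_\lambda}\mathbf 1_s\in\mathcal Q$ for these $\lambda$, and we let $\lambda\to0$.

**Step Two: A dominating measure.** Start from a pair $x=(s,a)$ and then follow $\mu$. Let $\tau\ge1$ be the first time at which the state is sensitive. Define
$$N(x,s')=\mathbb E[\gamma^\tau\mathbf 1\{\tau<\infty,\ S_\tau=s'\}],\qquad W(x,(s',a'))=N(x,s')\mu(a'|s').$$
Both matrices have row sums at most $\gamma$. For $c\in\mathcal C$, the strong Markov property and the identity $Gc=c+\mu\mathcal Gc$ give
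$$\mathcal Gc=Nc+W\mathcal Gc.\tag{6}$$
The range of $N$ is thus $N\mathcal C=(I-W)\mathcal G\mathcal C$, which has dimension at most $d$ by Step One.

Among the rows of $N$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Since the rows are nonnegative, the sum $\nu$ of the basis rows satisfies $N(x,\cdot)\le\nu$ for all $x$. Its total mass is at most $d$.

**Step Three: Choosing the levels.** Assume for now that $c\ge0$ and $\|c\|_G\le1$, and let $q=\mathcal Gc$. Then $0\le q\le1$, and $q\ge Wq$ by Eq. (6).

Let $Z_x$ be the random variable that equals $q(x')$ with probability $W(x,x')$, and $0$ with the remaining probability. Write $m_x=\mathbb E[Z_x]\le q(x)$ and $\sigma_x=\mathbb E|Z_x-m_x|$. The mean deviation about the mean is at most twice the mean deviation about any constant, so
$$ND(q)\le2\sigma.\tag{7}$$

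Let $\tilde\nu$ be the image under $q$ of the measure $\nu(s')\mu(a'|s')$, plus a unit mass at $0$. It dominates the law of every $Z_x$ and has mass at most $d+1$. Define the quantiles
$$y_i=\min\{y:\tilde\nu([0,y])\ge i/2\},\qquad i=1,\dots,\lfloor2\tilde\nu([0,1])\rfloor.$$
Every closed interval of $\tilde\nu$-mass at least $1/2$ contains some $y_i$. Markov's inequality gives $\mathbb P(|Z_x-m_x|\le2\sigma_x)\ge1/2$. Hence for each $x$ there is an $i$ with $|m_x-y_i|\le2\sigma_x$.

Let $j_0=\lceil8\ln H\rceil$, so that $(7/8)^{j_0}\le1/H$. Let $\mathcal Y$ consist of those points $y_i$ and $y_i\pm(7/8)^j$, $0\le j\le j_0$, that lie in $[0,1]$. Then
$$|\mathcal Y|\le2(d+1)(2j_0+3)\le4d(16\ln H+5).$$
Either $|m_x-y_i|\le1/H$, or a point of $\mathcal Y$ between $y_i$ and $m_x$ is within $|m_x-y_i|/8$ of $m_x$. In both cases some $y\in\mathcal Y$ satisfies
$$|y-m_x|\le\sigma_x/4+1/H.\tag{8}$$

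**Step Four: A concave potential.** Let $\Gamma(u)=\sum_{y\in\mathcal Y}\min(u,y)$. This function is nondecreasing, with $\Gamma(0)=0$ and $\Gamma\le|\mathcal Y|$. Consider the Jensen gap
$$\min(m_x,y)-\mathbb E[\min(Z_x,y)].$$
It is nonnegative and $1$-Lipschitz in $y$, and equals $\sigma_x/2$ at $y=m_x$. By Eq. (8),
$$\Gamma(q(x))-\mathbb E[\Gamma(Z_x)]\ge\Gamma(m_x)-\mathbb E[\Gamma(Z_x)]\ge\sigma_x/4-1/H.$$
In vector form, $\sigma\le4(I-W)\Gamma(q)+4/H$. The matrix $(I-W)^{-1}$ is nonnegative with row sums at most $H$, so $(I-W)^{-1}\sigma\le4|\mathcal Y|+4$.

Since $q\in\mathcal Q$, we have $D(q)\in\mathcal C$. Eqs. (6) and (7) give $\mathcal GD(q)=(I-W)^{-1}ND(q)\le8|\mathcal Y|+8$. Therefore
$$GD(q)=D(q)+\mu\mathcal GD(q)\le8|\mathcal Y|+9\le512\,d\ln(2H).$$
For a general $c\in\mathcal C$, rescale and apply this bound to its positive and negative parts. $\square$

### 4.2 Proof of Theorem 2

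Write $q_j=Q^{\pi_j}$ and $\rho_j=\max_{\pi\in\Pi}\pi q_j-\pi_jq_j\ge0$. Since $\pi_{j+1}$ is greedy for $Q_j$, for every $q$ and every $\pi\in\Pi$ we have
$$(\pi-\pi_{j+1})q\le(\pi-\pi_{j+1})(q-Q_j)\le2\alpha D(q-q_j)+2\alpha\delta.\tag{9}$$
Taking $q=q_j$ gives $\rho_j-2\alpha\delta\le(\pi_{j+1}-\pi_j)q_j\le\rho_j$.

Let $c=(\pi_{j+1}-\mu)q_{j+1}-(\pi_j-\mu)q_j\in\mathcal C$. By Eq. (1), $q_{j+1}-q_j=\mathcal Gc$, and so
$$c=(\pi_{j+1}-\mu)\mathcal Gc+(\pi_{j+1}-\pi_j)q_j.$$
It follows that $|c|\le\alpha D(\mathcal Gc)+\rho_j+2\alpha\delta$. Since $\alpha M\le1/5$, Lemma 1 yields
$$\|c\|_G\le\tfrac54\big(\|\rho_j\|_G+2\alpha H\delta\big).$$
Taking $q=q_{j+1}$ in Eq. (9) gives $\rho_{j+1}\le2\alpha D(\mathcal Gc)+2\alpha\delta$. By Lemma 1 again,
$$\|\rho_{j+1}\|_G\le\tfrac25\|c\|_G+2\alpha H\delta\le\tfrac12\|\rho_j\|_G+3\alpha H\delta.$$
Finally, $\|\rho_1\|_G\le2\alpha H^2\le H^2/2$ and $\|\rho_J\|_\infty\le\|\rho_J\|_G$. Iterating the last inequality proves the theorem. $\square$

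### 4.3 Proof of Theorem 1

Let $\bar\eta=\sum_{k=1}^K\eta_k$. Set $(B,\varrho)=(1,0)$ for the harmonic update, and $(B,\varrho)=(\sqrt d,\,3He^{-L})$ for the Gaussian update. In both cases Condition 1 gives
$$HB/\Lambda+H\varrho\le\epsilon/2,\qquad H^32^{-J}\le\epsilon/4.\tag{10}$$

#### Step One: The regret is bounded.

We show that for all $(s,a)$,
$$\sum_{k=1}^K\eta_k\big(\hat Q_k(s,a)-U_k(s)\big)\le B+\varrho\bar\eta.\tag{11}$$

**Harmonic Update.** By Eq. (2), the left side equals $1-z_{K+1}(s,a)$. Since $|\eta_kf_k|\le\beta<1$, the array $z_{K+1}$ is positive.

**Gaussian Update.** We use the following lemma, which is proved in Appendix A.

**Lemma 2.** *Let $\alpha\le1$ and $L\ge1$. Let $F(x)=\max_a\phi_a^\top x$ for finitely many vectors $\phi_a$. Let $X\sim\mathcal N(\theta,\Sigma)$ with $\Sigma\succ0$, and let $\zeta\sim\mathcal N(1,1)$ be independent of $X$. Let $a,a'$ be independent copies of the maximizer at $X$. Suppose that $\|\Delta\|_{\Sigma^{-1}}\le\alpha/(36\sqrt L)$, and put $y_a=\phi_a^\top\Delta$. Then*
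$$\mathbb E[F(X+\zeta\Delta)]-\mathbb E[F(X)]\le\mathbb E[y_a]+\frac\alpha2\mathbb E|y_a-y_{a'}|+e^{-L}(\max y-\min y).$$

Let $\Psi_k(s)=\mathbb E[\max_a\phi(s,a)^\top X_k]$. By Eq. (4), $X_{k+1}$ has the law of $X_k+\zeta\eta_kw_k$. Lemma 2 and Eq. (3) give
$$\Psi_{k+1}(s)-\Psi_k(s)\le\eta_k(U_k(s)+\varrho).$$
We have $\Psi_1(s)\le\mathbb E\|X_1\|_2\le\sqrt d$. Also, for every $a$,
$$\Psi_{K+1}(s)\ge\phi(s,a)^\top\theta_{K+1}=\sum_k\eta_k\hat Q_k(s,a).$$
Summing over $k$ proves Eq. (11).

#### Step Two: The stepsizes are large.

We show that $\bar\eta\ge\Lambda$. Suppose not. Then the cap in Eq. (2) or Eq. (4) is never active.

**Harmonic Update.** The definition of $U_k(s)$ as a maximal weighted average is equivalent to $\max_\omega\sum_a\omega(s,a)f_k(s,a)=0$. The maximum is attained with $\omega=1+\alpha$ on the positive entries and $\omega=1$ elsewhere. The negative part of $f_k$ therefore has $1+\alpha$ times the mass of the positive part, which gives
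$$-\sum_{s,a}f_k(s,a)=\frac{\alpha}{2+\alpha}\|f_k\|_1\ge2\beta\|f_k\|_1.$$
We now use $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, together with $\eta_k\|f_k\|_\infty=\beta$:
$$\sum_{s,a}\ln\frac{z_{k+1}(s,a)}{z_k(s,a)}\ge2\beta\eta_k\|f_k\|_1-\beta\eta_k\|f_k\|_1\ge\beta^2.$$
Hence $\sum_{s,a}\ln z_{K+1}(s,a)\ge K\beta^2\ge|\mathcal S||\mathcal A|L$. However, $z_{K+1}\le1+3H\bar\eta<1+6H^2/\epsilon<e^L$, which is a contradiction.

**Gaussian Update.** The matrix determinant lemma gives
$$\det\Sigma_{K+1}=(1+\beta^2)^K\ge e^{K\beta^2/2}\ge e^{2dL}.$$
On the other hand, $\|w_k\|_2\le2\kappa H$. Every eigenvalue of $\Sigma_{K+1}$ is therefore at most $1+(2\kappa H\bar\eta)^2\le(1+2\kappa H\Lambda)^2<e^{2L}$, which is again a contradiction.

#### Step Three: The iterates are nearly monotone.

Within an epoch, greediness gives $\pi_{t+1}Q_t\ge\pi_tQ_t$. At $t=kJ$, we claim that
$$\pi_{t+1}Q_t=\max_{\pi\in\Pi_{k+1}}\pi\hat Q_k\ge U_k-\iota\ge\pi_tQ_t-\iota,\tag{12}$$
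where $\iota=0$ for the harmonic update and $\iota=6He^{-2/\beta^2}$ for the Gaussian update. Only the first inequality needs proof.

**Harmonic Update.** Let $\omega$ attain $U_k(s)$. Since $f/(1-\eta f)\ge f$ whenever $\eta\ge0$ and $\eta f<1$,
$$\sum_a\omega(s,a)\frac{\hat Q_k(s,a)-U_k(s)}{z_{k+1}(s,a)}\ge\sum_a\omega(s,a)f_k(s,a)=0.$$
So the same $\omega$ achieves at least $U_k(s)$ in $\Pi_{k+1}$.

**Gaussian Update.** Let $\Delta=\eta_kw_k$ and $b=\|\Delta\|_{\Sigma_k^{-1}}\le\beta$. We may assume that $b>0$. Write $X_k=X_\perp+g\Delta/b$, where $g=\Delta^\top\Sigma_k^{-1}(X_k-\theta_k)/b$ is standard normal and independent of $X_\perp$. Then $X_{k+1}$ has the law of $X_\perp+\tilde g\Delta/b$, where $\tilde g=b+\sqrt{1+b^2}\,g$.

We have $\tilde g\ge g$ unless $g<-2/b$, an event of probability at most $e^{-2/\beta^2}$. Moving in the direction $\Delta$ cannot decrease the $\hat Q_k$-value of the maximizing action. Apply this coupling to both draws in
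$$U_k(s)=(1-\alpha)\mathbb E[\hat Q_k(s,a)]+\alpha\,\mathbb E[\max(\hat Q_k(s,a),\hat Q_k(s,a'))].$$
Since the entries of $\hat Q_k$ differ by at most $3H$, Eq. (12) follows.

For both updates, we conclude that $(\pi_{t+1}-\pi_t)Q^{\pi_t}$ is at least $-2\delta$ within an epoch and at least $-2\delta-\iota$ at its end. When $\delta=\iota=0$, Eq. (1) gives the monotonicity claimed in Corollary 1. In general it gives
$$Q^{\pi_T}\ge Q^{\pi_t}-2(T-1)H\delta-KH\iota\qquad\text{for all }t\le T.\tag{13}$$
For the Gaussian update we have $\beta^{-2}\ge5dL$, and hence $K\le\beta^{-4}\le e^{1/\beta^2}$. It follows that $KH\iota\le6H^2e^{-1/\beta^2}\le6H^2e^{-2L}\le\epsilon/4$.

#### Step Four: Combining the bounds.

Let $\bar Q$ and $\bar V$ be the averages of $Q^{\pi_{kJ}}$ and $V^{\pi_{kJ}}$ with weights $\eta_k/\bar\eta$. Then $\bar Q=\mathcal R+\gamma P\bar V$. Theorem 2, applied to epoch $k$, gives
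$$U_k\le V^{\pi_{kJ}}+\delta+H^22^{-J}+6\alpha H\delta.$$
Substituting this into Eq. (11) and using $\bar\eta\ge\Lambda$, we obtain $\max_a\bar Q(s,a)\le\bar V(s)+E$ for all $s$, where
$$E=B/\Lambda+\varrho+H^22^{-J}+2\delta+6\alpha H\delta.$$
The Bellman optimality operator $\mathcal H$ thus satisfies $\mathcal H(\bar Q)\le\bar Q+\gamma E$. Iterating this inequality, by monotonicity of $\mathcal H$, gives $Q^*\le\bar Q+HE$. By Eq. (10) and $6\alpha\le1$,
$$Q^*\le\bar Q+\tfrac34\epsilon+2H\delta+H^2\delta.$$
Averaging Eq. (13) gives $\bar Q\le Q^{\pi_T}+2(T-1)H\delta+\epsilon/4$, and Eq. (5) follows.

For the iteration counts, note that $J=\mathcal O(L)$ and $\alpha^{-2}=\mathcal O(d^2L^2)$. Hence $K=\mathcal O(|\mathcal S|^3|\mathcal A|L^3)$ for the harmonic update, and $K=\mathcal O(d^3L^4)$ for the Gaussian update. $\square$

## 5 Conclusion

An actor that sees only estimates of $Q^\pi$ need not pay polynomially for the horizon. Running PI in a slowly moving trust region takes $\tilde{\mathcal O}(d^3)$ iterations when the $Q$-functions are linear in $d$ features. In the tabular case it yields a monotone PI with a polynomial iteration bound on every MDP.

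Two questions remain open. The first is the correct power of the dimension, for which Proposition 1 gives only a lower bound that is linear in the number of states. The second is the best error bound when the $Q$-functions are close to a linear space, but not close to those of any MDP satisfying Assumption 1.

# Appendices

## A Proof of Lemma 2

We may assume that $\Delta\ne0$. Let $b=\|\Delta\|_{\Sigma^{-1}}$ and $c_0=3\sqrt L$, so that $b\le\alpha/(12c_0)$ and $c_0^2/8\ge L$.

**Reduction to one dimension.** Write $X=X_\perp+g\Delta/b$, where $g=\Delta^\top\Sigma^{-1}(X-\theta)/b$ is standard normal and independent of $X_\perp$. The function
$$h(u)=b\,\mathbb E[F(X_\perp+u\Delta/b)]$$
is convex, and its right derivative satisfies $h'(g)=\mathbb E[y_a\mid g]$ almost surely. Its second derivative is a nonnegative measure $m$ of mass at most $\max y-\min y$.

Since $\mathbb E[\zeta]=1$, Taylor's formula gives
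$$\mathbb E[F(X+\zeta\Delta)]-\mathbb E[F(X)]=\frac{\mathbb E[h(g+b\zeta)-h(g)]}{b}=\mathbb E[y_a]+\frac1b\int r(c)\,m(dc),$$
where
$$r(c)=\mathbb E\big[(g+b\zeta-c)_+-(g-c)_+-b\zeta\mathbf 1\{g\ge c\}\big].$$
Let $p(c)=\mathbb P(g\ge c)\,\mathbb P(g<c)$, and let $g'$ be an independent copy of $g$. By Jensen's inequality,
$$\mathbb E|y_a-y_{a'}|\ge\mathbb E|h'(g)-h'(g')|=2\int p(c)\,m(dc).$$
It therefore suffices to show that
$$r(c)\le\alpha b\,p(c)+be^{-L}\qquad\text{for all }c.\tag{14}$$

**The scalar inequality.** Let $\varphi\le0.4$ be the standard normal density. The second derivative of $t\mapsto\mathbb E[(g+t-c)_+]$ is $\varphi(c-t)$, so
$$r(c)\le\frac{b^2}{2}\,\mathbb E\Big[\zeta^2\max_{|t|\le b|\zeta|}\varphi(c-t)\Big].$$
We will use $\mathbb E[\zeta^2]=2$, $\mathbb E[\zeta^4]=10$, and $\mathbb E[e^{|\zeta|/4}]\le2e^{1/4+1/32}\le3$.

Suppose that $|c|\le c_0$. Since $bc_0\le1/8$, we have $\varphi(c-t)\le\varphi(c)e^{|\zeta|/8}$ for $|t|\le b|\zeta|$. The Cauchy–Schwarz inequality then gives $r(c)\le3b^2\varphi(c)$. The Mills ratio bound $\mathbb P(g\ge|c|)\ge\varphi(c)/(1+|c|)$ gives $p(c)\ge\varphi(c)/(4c_0)$. Hence
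$$r(c)\le12c_0b^2p(c)\le\alpha b\,p(c).$$

Suppose that $|c|>c_0$. If $b|\zeta|\le c_0/2$, then $\varphi(c-t)\le0.4e^{-L}$ for $|t|\le b|\zeta|$. Otherwise $|\zeta-1|>5c_0$, and by the Cauchy–Schwarz inequality,
$$\mathbb E[\zeta^2\mathbf 1\{|\zeta-1|>5c_0\}]\le\sqrt{20}\,e^{-25c_0^2/4}\le5e^{-L}.$$
Hence $r(c)\le0.2\,b^2(2+5)e^{-L}\le be^{-L}$. This proves Eq. (14). $\square$

## B Proof of Proposition 1

The states are $u_h$ and $v_h$ for $0\le h\le T+1$. The states $u_0$ and $v_0$ are absorbing. The reward is $1$ at $u_0$ and $0$ elsewhere. For $h\ge1$, the transitions are as follows.

- At $u_h$, one action $a_h$ leads to $u_{h-1}$, and all other actions lead to $v_{h-1}$.
- At $v_h$, every action leads to $u_{h-1}$ with probability $p_h$, and to $v_{h-1}$ otherwise.

Let $\pi_1,\dots,\pi_T$ be the policies that the actor submits, and let $\pi_{T+1}$ be its output. When $\pi_t$ is revealed, set
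$$a_t\in\arg\min_a\pi_t(a|u_t),\qquad p_t=\pi_t(a_t|u_t)\le\frac1{2T+2}.$$
Then $V^{\pi_t}(u_t)=V^{\pi_t}(v_t)$. At every level $h>t$, all entries of $Q^{\pi_t}$ therefore equal $\gamma^{h-t}V^{\pi_t}(v_t)$. The critic's answer thus does not depend on the later choices, and all answers are consistent with the final MDP.

Starting from $v_{T+1}$, the probability of ever entering a state $u_h$ is at most $\sum_hp_h\le1/2$. Hence
$$V^{\pi_{T+1}}(u_{T+1})=V^{\pi_{T+1}}(v_{T+1})\le\gamma^{T+1}H/2.$$
Following the actions $a_h$ from $u_{T+1}$ earns $\gamma^{T+1}H$, which proves the claim. $\square$
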